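\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption A}

\begin{document}

\title{A short convergence proof for the inexact restoration-nonsmooth algorithm in stochastic convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Inexact Restoration method of Kreji\'c, Krklec Jerinki\'c and Ostoji\'c for minimizing a nonsmooth convex expectation with adaptive sample sizes. Their main theorem states that, if the step sizes are bounded away from zero, then almost surely some accumulation point of the iterates is a solution. We derive it from two telescoping sums, one convexity inequality and the uniform law of large numbers. The proof needs neither a positive lower bound on the penalty parameter nor an a priori bound on the iterates. It also shows that the objective values converge to the minimum along the whole sequence.
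\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{prob}
\min_{x\in\mathbb{R}^n} f(x)=E[F(x,\xi)],
\end{equation}
where $\xi$ is a random vector and $F$ is convex in $x$, bounded from below and possibly nonsmooth. Given independent and identically distributed (i.i.d.) copies $\xi_1,\xi_2,\ldots$ of $\xi$, one replaces $f$ in computations by the Sample Average Approximation (SAA)
\begin{equation}\label{SAA}
f_N(x)=\frac1N\sum_{i=1}^N F(x,\xi_i).
\end{equation}

The choice of $N$ is a compromise between cost and accuracy. Inexact Restoration (IR), a technique for constrained problems due to Mart\'inez and Pilotta \cite{MP}, makes this choice by treating inaccuracy as a kind of infeasibility. This use of IR began with Kreji\'c and Mart\'inez \cite{KM} and was developed further in \cite{BKM20,BKM22,BKMR}. Kreji\'c, Krklec Jerinki\'c and Ostoji\'c \cite{KKO} combined it with subgradient-based descent directions in their algorithm IR-NS. Their main result, \cite[Theorem 3.1]{KKO}, says that if the step sizes are bounded away from zero, then almost surely (a.s.) the iterates have an accumulation point that solves \eqref{prob}.

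The proof in \cite{KKO}, the only one known to us, has five stages. First, the penalty parameter is bounded away from zero. Second, the infeasibility measure is shown to be summable. For both facts the reader is referred to the arguments of \cite{KM}. Third, the iterates are confined to a level set of $f$, using conditional unbiasedness and a uniform bound on $F(x_0,\cdot)$. Fourth, a perturbed descent inequality for $f$ gives, by contradiction, a subsequence of subgradients tending to zero. Finally, the limit of a further subsequence of iterates is shown to minimize $f$ on an enlarged level set, and hence globally.

The contribution of this note is a proof of the same theorem from two short deterministic lemmas. Lemma \ref{sums} sums the acceptance tests of the algorithm. It involves only sampled values, so no sampling error accumulates. Lemma \ref{gap} bounds the optimality gap at an \emph{arbitrary} point by a sampled subgradient at that point and the sampling error on one \emph{fixed} compact set. The theorem follows by inserting the first lemma into the second. Of the five stages above only the second remains, and it is proved here in full. The only result we quote is the textbook Uniform Law of Large Numbers (ULLN), which \cite{KKO} uses as well. The conclusion is also stronger, since every accumulation point turns out to be a solution.

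The ingredients have precedents. Summing the decrease of the sampled values is standard in IR; see \cite{KM,BKM20} and \cite[Theorem 3.2]{BKM22}. The shift that makes the merit function monotone in the penalty parameter appears in the smooth trust-region analysis of Bellavia, Kreji\'c, Morini and Rebegoldi \cite[(3.26)--(3.30)]{BKMR}, and a similar device is used in sequential quadratic programming \cite{BCW}. A positive lower bound on that parameter is still needed in \cite{BKMR}, whereas for IR-NS the shift makes it unnecessary. Lemma \ref{gap} is a subgradient version of the classical segment argument for minimizers of convex random functions, as presented by Hjort and Pollard \cite[Lemma 2]{HP}. What we add is the observation that these devices together suffice for IR-NS.

Section 2 recalls the algorithm and proves the first lemma. Section 3 gives the second lemma and the theorem, followed by some complements on which the theorem does not depend. Section 4 concludes.

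\section{The algorithm}

The assumptions are numbered as in \cite{KKO}, and we keep only the parts that we use.

\begin{assumption}\label{A1}
There is a constant $C$ such that, for every $\xi$, the function $F(\cdot,\xi):\mathbb{R}^n\to\mathbb{R}$ is convex and $F(\cdot,\xi)\ge C$.
\end{assumption}

As in \cite{KKO}, the objective $f$ is understood to be real-valued. Thus $f$ and all $f_N$ are convex and continuous.

\begin{assumption}\label{A2}
There is a constant $m>0$ such that every search direction has the form $p_N(x)=-B\bar g_N(x)$, where $\bar g_N(x)\in\partial f_N(x)$ and $B\succeq mI$. The matrix $B$ may vary between iterations.
\end{assumption}

Since $m\|g\|^2\le g^TBg\le\|g\|\,\|Bg\|$, this gives
\begin{equation}\label{gp}
\|\bar g_N(x)\|\le \|p_N(x)\|/m.
\end{equation}

The inaccuracy of $f_N$, $N\ge1$, is measured by a positive nonincreasing function $h(N)$ that tends to zero. Finite sums $f=f_{N_{\max}}$ are also allowed; then $N\le N_{\max}$, and $h$ vanishes exactly at $N_{\max}$. The merit function is
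$$\Phi(x,N,\theta)=\theta f_N(x)+(1-\theta)h(N).$$

\noindent{\bf Algorithm 1}: \texttt{IR-NS} \cite{KKO}
\begin{itemize}
\item[\textbf{S0}] Take $x_0\in\mathbb{R}^n$, $N_0\in\mathbb{N}$, $\theta_0,r\in(0,1)$, $\beta,\gamma,\bar\gamma>0$ and $k=0$.

\item[\textbf{S1}] Restoration. Select $\tilde N_{k+1}\ge N_k$ with
\begin{align}
d_k&:=h(N_k)-h(\tilde N_{k+1})\ge(1-r)h(N_k),\label{R1}\\
a_k&:=f_{\tilde N_{k+1}}(x_k)-f_{N_k}(x_k)\le\beta h(N_k).\label{R2}
\end{align}

\item[\textbf{S2}] Penalty update. If $\theta_k(a_k+d_k)\le\frac{1+r}{2}d_k$, keep $\theta_{k+1}=\theta_k$. Otherwise put
$$\theta_{k+1}=\frac{(1+r)d_k}{2(a_k+d_k)}.$$

\item[\textbf{S3}] Optimization. Select $N_{k+1}\le\tilde N_{k+1}$, $p_k=p_{N_{k+1}}(x_k)$ and $\alpha_k\in(0,1]$ so that $x_{k+1}=x_k+\alpha_kp_k$ satisfies
\begin{align}
f_{N_{k+1}}(x_{k+1})&\le f_{\tilde N_{k+1}}(x_k)-\gamma\alpha_k\|p_k\|^2,\label{O1}\\
h(N_{k+1})&\le h(\tilde N_{k+1})+\bar\gamma\alpha_k^2\|p_k\|^2,\label{O2}\\
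\Phi(x_{k+1},N_{k+1},\theta_{k+1})&\le\Phi(x_k,N_k,\theta_{k+1})-\tfrac{1-r}{2}d_k.\label{O3}
\end{align}

\item[\textbf{S4}] Increase $k$ by one and return to S1.
\end{itemize}

The test in S2 is the test $\Phi(x_k,\tilde N_{k+1},\theta_k)-\Phi(x_k,N_k,\theta_k)\le-\frac{1-r}{2}d_k$ of \cite{KKO}, with $\Phi$ written out. As in that paper, restoration is assumed to be possible.

\begin{assumption}\label{A3}
Inequality \eqref{R2} holds at all iterations with one finite $\beta$.
\end{assumption}

The first lemma holds for every run of the algorithm. Write $v_k=f_{N_k}(x_k)$ and $\Delta=v_0-C+h(1)$.

\begin{lemma}\label{sums}
Under Assumptions A\ref{A1} and A\ref{A3},
$$\sum_{k=0}^\infty h(N_k)\le C_1:=\frac{2\Delta}{(1-r)^2},
\qquad
\gamma\sum_{k=0}^\infty\alpha_k\|p_k\|^2\le\Delta+\beta C_1 .$$
\end{lemma}

\begin{proof}
Adding the same constant to $F$ and $C$ changes neither $\Delta$ nor any step of the algorithm, so we may assume that $C=h(1)$. Then $f_N\ge h(N)$, and
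$$\Phi(x,N,\theta)=h(N)+\theta\,\bigl(f_N(x)-h(N)\bigr)$$
is nonnegative and nondecreasing in $\theta\ge0$. Step S2 changes $\theta_k$ only if $\theta_k(a_k+d_k)>\frac{1+r}{2}d_k\ge0$, so $0\le\theta_{k+1}\le\theta_k$ by induction. Hence, by \eqref{O3} and \eqref{R1}, the numbers $\Phi_k=\Phi(x_k,N_k,\theta_k)$ satisfy
$$\tfrac{(1-r)^2}{2}\,h(N_k)\le\Phi_k-\Phi_{k+1}.$$
Also, by \eqref{O1} and \eqref{R2},
\begin{equation}\label{desc}
\gamma\alpha_k\|p_k\|^2\le v_k-v_{k+1}+\beta h(N_k).
\end{equation}
Sum these two inequalities in turn, using $\Phi_k,v_k\ge0$ and $\Phi_0\le v_0=\Delta$.
\end{proof}

\section{Convergence analysis}

\begin{assumption}\label{A4}
The level sets of $f$ are bounded.
\end{assumption}

Under this assumption $f$ attains its minimum $f^*$ at some point $x^*$. Fix any $\delta>0$ and let $R$ be the diameter of the compact set
$$D=\{x\in\mathbb{R}^n: f(x)\le f^*+\delta\}.$$
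The point $x$ in the next lemma need not belong to $D$.

\begin{lemma}\label{gap}
Let Assumptions A\ref{A1} and A\ref{A4} hold, and let $\varphi:\mathbb{R}^n\to\mathbb{R}$ be convex with $|\varphi-f|\le e$ on $D$. Then, for all $x\in\mathbb{R}^n$ and $g\in\partial\varphi(x)$,
$$\min\{f(x)-f^*,\delta\}\le R\|g\|+2e.$$
\end{lemma}

\begin{proof}
By continuity, some point $y=x^*+\lambda(x-x^*)$ with $\lambda\in[0,1]$ satisfies $f(y)-f^*=\min\{f(x)-f^*,\delta\}$. Both $y$ and $x^*$ lie in $D$, and $\varphi$ is convex, so
\begin{align}
f(y)-f^*-2e&\le\varphi(y)-\varphi(x^*)\le\lambda\bigl(\varphi(x)-\varphi(x^*)\bigr)\label{chain}\\
&\le\lambda g^T(x-x^*)=g^T(y-x^*)\le R\|g\|,\notag
\end{align}
as claimed.
\end{proof}

Probability enters only through the ULLN \cite[Theorem 7.48]{SDR}: if the sample is i.i.d., $F(\cdot,\xi)$ is continuous, and $|F(x,\xi)|$ is bounded for $x$ in a compact set by an integrable function of $\xi$, then a.s.\ $f_N\to f$ uniformly on that set. The integrable bound is Assumption A5 of \cite{KKO}, but it holds automatically. Indeed, on a cube containing $D$, the convex function $F(\cdot,\xi)$ lies between $C$ and the largest of its values at the finitely many vertices.

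We can now prove \cite[Theorem 3.1]{KKO}, in a stronger form.

\begin{theorem}\label{main}
Suppose that Assumptions A\ref{A1}--A\ref{A4} hold and that the step sizes of Algorithm \texttt{IR-NS} satisfy $\alpha_k\ge\bar\alpha>0$ for all $k$. Then a.s.\ $f(x_k)\to f^*$. In particular, a.s.\ the sequence $\{x_k\}$ has accumulation points, and all of them solve \eqref{prob}.
\end{theorem}

\begin{proof}
Let $e_k=\max_D|f_{N_k}-f|$. Lemma \ref{gap} with $\varphi=f_{N_{k+1}}$, together with \eqref{gp}, gives
\begin{equation}\label{key}
\min\{f(x_k)-f^*,\delta\}\le\frac Rm\,\|p_k\|+2e_{k+1}.
\end{equation}
By Lemma \ref{sums}, $p_k\to0$ and $h(N_k)\to0$. The latter forces $N_k\to\infty$, so $e_k\to0$ a.s.\ by the ULLN. (For a finite sum it forces $N_k=N_{\max}$, so $e_k=0$, for large $k$.) Thus a.s.\ $f(x_k)\to f^*$. The last assertion follows because the iterates eventually lie in the compact set $D$ and $f$ is continuous.
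\end{proof}

This completes the proof of the main result. It also contains \cite[Theorem 3.2]{KKO}, which treats limits of subsequences with bounded gaps between the indices. No assumption on the growth rate of $N_k$ is needed to cover the other accumulation points.

We turn to the complements. In \cite[Theorem 3.3]{KKO} the condition on the steps is relaxed to $\sum_k\alpha_k=\infty$, at the price of assuming summable SAA errors. That extra assumption can be dropped.

\begin{theorem}\label{div}
Theorem \ref{main} remains true if $\alpha_k\ge\bar\alpha$ is replaced by $\sum_k\alpha_k=\infty$.
\end{theorem}

\begin{proof}
As before, \eqref{key} holds and a.s.\ $e_k\to0$; fix such a run. By \eqref{desc}, the sequence $v_k+\beta\sum_{j\ge k}h(N_j)$ is nonincreasing. It is bounded from below, so $\{v_k\}$ converges.

By Lemma \ref{sums}, $p_k\to0$ along some infinite index set $K$. By \eqref{key} and the compactness of $D$, we may shrink $K$ so that $x_k$ tends to a solution along $K$. Then $x_{k+1}=x_k+\alpha_kp_k$ has the same limit. For large $k\in K$ we therefore have $x_{k+1}\in D$ and $|v_{k+1}-f(x_{k+1})|\le e_{k+1}$, which shows that the limit of $\{v_k\}$ is $f^*$. Now the line \eqref{chain}, with $\varphi=f_{N_k}$ and $x=x_k$, gives
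$$\min\{f(x_k)-f^*,\delta\}\le|v_k-f^*|+3e_k\to0$$
along the whole sequence.
\end{proof}

So far the sample has been cumulative, as in \eqref{SAA} and in the experiments of \cite{KKO}. That paper also mentions drawing a new sample for each trial size. In that case $f_{N_{k+1}}$ denotes the average accepted at iteration $k$. Both lemmas are deterministic, so the conclusions of Theorems \ref{main} and \ref{div} hold \emph{on every run with $e_k\to0$, however the samples are drawn}. The proof in \cite{KKO} relies on the a.s.\ convergence to zero of an error $t_k$ that bounds $|f_{N_{k+1}}-f|$ on a compact neighbourhood of the solution set \cite[(3.2)]{KKO}. For small $\delta$ we have $e_{k+1}\le t_k$, so our proof applies to every sampling scheme to which that one applies.

For the conclusion stated in \cite{KKO}, inequality \eqref{key} needs only $\liminf_k e_k=0$. This lets us treat fresh samples without any hypothesis on the errors.

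\begin{theorem}\label{fresh}
In the setting of Theorem \ref{main} with unbounded sample size, suppose instead that each iteration draws at most $J$ samples and that $f_{N_{k+1}}$ is the average over one of them. Suppose that the size of each sample is determined by the preceding history, and that its elements are i.i.d.\ copies of $\xi$ independent of that history. Then a.s.\ some accumulation point of $\{x_k\}$ solves \eqref{prob}.
\end{theorem}

\begin{proof}
For $\varepsilon>0$ and $L\in\mathbb{N}$, condition on the history before each draw. A union bound gives
$$P(e_{k+1}>\varepsilon)\le P(N_{k+1}<L)+J\sup_{N\ge L}P\bigl(\max_D|f_N-f|>\varepsilon\bigr),$$
with $f_N$ as in \eqref{SAA}. The first term tends to zero as $k\to\infty$ by Lemma \ref{sums}, and the second as $L\to\infty$ by the ULLN. So $e_k\to0$ in probability, and hence a.s.\ along a subsequence. Since $p_k\to0$ along the whole sequence, \eqref{key} and the compactness of $D$ give the claim.
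\end{proof}

The backtracking rule of \cite[Section 4]{KKO} tries three sample sizes per step length, so it has such a bound $J$ when $\alpha_k\ge\bar\alpha$. Some restriction on redrawing is necessary for any convergence theorem. To see this, take $F(x,\xi)=\xi x^2+1-\xi$, with $\xi$ uniform on $\{0,1\}$, and $x_0=1$. All sample averages equal $1$ at $x_0$, so S2 gives $\theta_{k+1}\le(1+r)/2$. If S3 takes $N_{k+1}=\tilde N_{k+1}$ and redraws until all $\xi_i$ vanish, then $p_k=0$ and $\alpha_k=1$ satisfy \eqref{O1}--\eqref{O3}. The iterates stay at $1$, although the solution is $0$.

Finally, \eqref{key} yields an iteration count of order $\varepsilon^{-2}$. It is a pathwise counterpart of the separate complexity result \cite[Theorem 3.4]{KKO}, which is stated in expectation with a different constant and is not reproved here.

\begin{corollary}
Under the hypotheses of Theorem \ref{main}, let $0<\varepsilon\le\delta$. On every run with $\sum_ke_k^2\le\bar e$, the number of indices $k$ with $f(x_k)-f^*\ge\varepsilon$ is at most
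$$\left(\frac{2R^2(\Delta+\beta C_1)}{\gamma m^2\bar\alpha}+8\bar e\right)\varepsilon^{-2}.$$
\end{corollary}

\begin{proof}
By \eqref{key}, each such index satisfies $\varepsilon^2\le2(R/m)^2\|p_k\|^2+8e_{k+1}^2$. Sum over these indices and apply Lemma \ref{sums}.
\end{proof}

\section{Conclusions}

The convergence of IR-NS rests on two deterministic facts. The acceptance tests make $h(N_k)$ and $\alpha_k\|p_k\|^2$ summable, and a convex function that is close to $f$ near the solution set has small subgradients only at nearly optimal points. One application of the ULLN then gives $f(x_k)\to f^*$ almost surely. The argument uses neither condition \eqref{O2} nor the descent inequality and the upper bound on $B$ assumed in \cite{KKO}. The last two serve to guarantee that Step S3 can be carried out.

\end{document}
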